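# How Many Fresh Samples Replace a Good Initial Point in Low-rank Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the restricted isometry constant $\delta$ of a matrix sensing problem exceeds $1/2$, spurious local minima can lie close to the ground truth. One may then look for a better initial point, or collect more data. We compute the exchange rate between these two remedies in actual samples. We append Gaussian measurements to an arbitrary operator with constant $\delta$, and determine how many are needed when the rank $r$ is large. Let $d$ be the number of degrees of freedom. For local minima, the threshold is exactly $(2-1/\delta)d$. Below it, a spurious local minimum can survive at relative error $O(r^{-1/2})$. Above it, none is left within a constant relative error of a well-conditioned ground truth. For critical points, we find the exact radius cleared by any fraction of $d$ samples. As $\delta\to1$, doubling this radius costs $d/2$ samples. Throughout this range, the new samples are too few to identify the matrix on their own, and too few to improve the worst-case restricted isometry constant.

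## 1 Introduction

Guarantees for non-convex recovery draw on two resources, the data and the initial point. Zhang and Zhang [1] asked how much of the first can be traded for the second. They studied *matrix sensing*, in which $M^*=ZZ^T$, with $Z\in\mathbb R^{n\times r}$ of rank $r<n$, is recovered by minimizing $\|\mathcal A(XX^T-M^*)\|^2$. For each point $X$ they found the smallest restricted isometry (RIP) constant at which $X$ can be critical. They then bounded this threshold over
$$\mathcal B_\varepsilon=\{X\in\mathbb R^{n\times r}:\|XX^T-M^*\|_F\le\varepsilon\|M^*\|_F\}.$$

That answer is expressed in RIP constants, and it converts to samples only through a sufficient condition with an unspecified constant. Moreover, the operators that attain the threshold are adversarial, while the conversion concerns random ones. This leaves a basic question. Suppose that our operator is indeed a bad one, and that our initial point is not good enough for it. *How many more samples must we take?*

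We keep $\mathcal A$ arbitrary and append $k$ fresh measurements $\mathcal G(M)=k^{-1/2}(\langle G_i,M\rangle)_{i\le k}$. The entries of the $G_i$ are independent standard Gaussians, drawn independently of $\mathcal A$ and $Z$. Giving the new data a weight $\lambda>0$, we minimize
$$f(X)=\|\mathcal A(XX^T-M^*)\|^2+\lambda\|\mathcal G(XX^T-M^*)\|^2.\tag{1}$$
We count samples relative to the degrees of freedom:
$$k=\lceil\nu d\rceil,\qquad d=nr-r(r-1)/2 .$$

For large rank, large weight and $\nu<1$, the fresh samples have two effects. The landscape behaves as though the odds $\delta/(1-\delta)$ had been multiplied by $1-\nu$. In addition, the surviving critical points are pushed outward by a factor $1/\sqrt{1-\nu}$. Together these effects give sharp thresholds for critical points and for local minima.

## 2 Related Work

**Local Guarantees.** Let $C=\|M^*\|_F/\sigma_{\min}^2(Z)$, so that $C\ge\sqrt r$. Building on the rank-1 analysis in [2], Zhang and Zhang [1] excluded spurious critical points from $\mathcal B_\varepsilon$ when $C\varepsilon<1-\delta^2$. Bi and Lavaei [3] excluded spurious local minima when $C\varepsilon<2(\sqrt2-1)\sqrt{1-\delta^2}$. Bi, Zhang and Lavaei [4] proved linear convergence of gradient descent when $C\varepsilon<2(\sqrt2-1)(1-\delta)$. All of these require a relative error below $r^{-1/2}$.

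**Global Guarantees.** A small RIP constant excludes all spurious local minima [5]. The sharp condition is $\delta<1/2$, by the counterexample in [6] and the theorem of R. Y. Zhang [7]. Recent work covers regularized losses [8] and conditions beyond RIP [9]. Any guarantee that rests on our random samples alone needs at least $d$ of them. Section 3 explains why applying an RIP theorem to the combined operator does not help either.

**Mixed Designs.** In semi-random models [10, 11], an adversary adds observations to a set that already suffices, and reweighting undoes the damage. In our model, neither part of the data suffices for a benign landscape. The parameter $\mu$ below is a form of the self-induced regularization familiar from ridge regression [12], and we obtain it by a standard leave-out argument. The work lies in making that argument hold at all nearby critical points at once.

## 3 Our Approach: Threshold Number of Fresh Samples

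**Definition 1** ($\delta$-RIP). The operator $\mathcal A$ satisfies $\delta$-RIP if $\big|\|\mathcal A(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $\operatorname{rank}M\le2r$.

Throughout, $\delta\in(0,1)$ and $\nu,\lambda>0$ are fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one as $r\to\infty$, uniformly over $n>r$, over $Z$, and over $\delta$-RIP operators $\mathcal A$. A point is *spurious* if $XX^T\ne M^*$. It is *second-order critical* if $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$.

**Definition 2** (Sample thresholds). For $R>0$, let $\nu_{\rm foc}(\delta,R)$ be the infimum of those $\nu$ for which, with some fixed weight $\lambda$, w.h.p. $f$ has no spurious critical point in $\mathcal B_{R/C}$. Define $\nu_{\rm soc}(\delta,R)$ in the same way for second-order critical points.

These thresholds cannot be read from the RIP constant of the combined operator. The operators in Appendix B attain both RIP bounds, and they attain the lower one on a subspace of rank-$2r$ matrices of dimension $d-O(n)$. When $\nu<1$, this subspace meets $\ker\mathcal G$ nontrivially. The lower bound therefore stays at $1-\delta$, and the upper bound can only grow.

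We instead use the fact that a nearby spurious point is caused by a small fraction of the $r$ directions. The remaining tangent coordinates, nearly $d$ in number, can move to fit the fresh samples. But $\mathcal A$ charges at least $1-\delta$ per unit of squared movement. Eliminating these coordinates leaves a smaller problem with an additional *isotropic* term.

To describe this term, let $\mu_h(\lambda)$, for $h>0$, be the unique positive root of
$$\frac{\mu}{\lambda}+\frac{\mu}{\nu(h+\mu)}=1,\tag{2}$$
and put
$$\mu=\mu_{1-\delta}(\lambda),\qquad \bar\delta=\frac{\delta}{1+\mu}.$$
We will show that $\bar\delta$ is the worst-case RIP constant of the smaller problem. If $\nu<1$, then $\mu_h(\lambda)$ increases to $h\nu/(1-\nu)$ as $\lambda\to\infty$. Hence
$$\bar\delta\ \downarrow\ \delta_\nu:=\frac{(1-\nu)\delta}{1-\nu\delta},\qquad 1+\frac{\mu}{1-\delta}\ \uparrow\ \frac1{1-\nu}.\tag{3}$$

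## 4 Main results

Our first result locates the nearest spurious critical point. Define
$$\rho(\delta)=\frac{2\sqrt{1-\delta^2}}{2-\delta^2},\qquad R_\nu(\delta)=\frac{\rho(\delta_\nu)}{\sqrt{1-\nu}}.$$
The function $\rho$ is decreasing. Thus $R_\nu(\delta)$ increases from $\rho(\delta)$ to infinity as $\nu$ runs from $0$ to $1$.

**Theorem 3.** *Let $0<\nu<1$.*

*(a) If $R<R_\nu(\delta)$, then for every sufficiently large fixed $\lambda$, w.h.p. $f$ has no spurious critical point in $\mathcal B_{R/C}$.*

*(b) If $R\ge R_\nu(\delta)$, then for every fixed $\lambda$ and every $Z$ there is a $\delta$-RIP operator for which w.h.p. $f$ has a spurious critical point in $\mathcal B_{R/C}$.*

So for $\nu<1$, critical points can remain at relative error $O(r^{-1/2})$. Local minima behave differently: they undergo a sharp transition before $\nu$ reaches one.

**Theorem 4.** *Let $\nu,\lambda>0$, and put*
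$$\Theta=(2\delta-1)\Big(\frac1\lambda+\frac1{\nu\delta}\Big).$$

*(a) If $\Theta<1$, there is $c_0=c_0(\delta,\nu,\lambda)>0$ such that w.h.p. $f$ has no spurious second-order critical point with*
$$\|XX^T-M^*\|_F\le c_0\sqrt r\,\sigma_{\min}^2(Z).$$

*(b) If $\Theta>1$, then for every $Z$ there is a $\delta$-RIP operator, not depending on $\nu$ or $\lambda$, for which w.h.p. $f$ has a spurious local minimum with*
$$\|XX^T-M^*\|_F\le\sqrt{2\delta/(1-\delta)}\;\sigma_{\min}^2(Z).$$

Some weight achieves $\Theta<1$ exactly when $\nu>2-1/\delta$. If $M^*$ has condition number $\kappa=\sigma_{\max}^2(Z)/\sigma_{\min}^2(Z)$, then part (a) covers $\mathcal B_{c_0/\kappa}$, whose relative radius does not depend on the rank.

Part (a) also guarantees recovery. By RIP and (4) below, $f(X)$ lies between two constant multiples of $\|XX^T-M^*\|_F^2$. Hence, for a smaller constant $c_0'$, a descent method started in $\mathcal B_{c_0'/\kappa}$ never leaves $\mathcal B_{c_0/\kappa}$. If it converges to a second-order critical point, it recovers $M^*$.

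The two theorems immediately give the thresholds.

**Corollary 5.** *If $R\le\rho(\delta)$, then $\nu_{\rm foc}(\delta,R)=\nu_{\rm soc}(\delta,R)=0$. If $R>\rho(\delta)$, then $\nu_{\rm foc}(\delta,R)$ is the unique solution of $R_\nu(\delta)=R$. If $\delta>1/2$ and $R\ge\sqrt{2\delta/(1-\delta)}$, then*
$$\nu_{\rm soc}(\delta,R)=2-\frac1\delta .$$

For a well-conditioned matrix of large rank, improving the initial point from a small constant error to an error of $\rho(\delta)/C$ is therefore worth $(2-1/\delta+o(1))\,d$ samples.

For critical points, the exchange rate is simplest when $\delta\to1$. Since $1-\delta_\nu=(1-\delta)/(1-\nu\delta)$, we have $R_\nu(\delta)/\rho(\delta)\to1/(1-\nu)$. In this limit, tolerating an error $\beta$ times larger than $\rho(\delta)/C$ costs $(1-1/\beta)d$ samples.

## 5 Proof of Main Results

### 5.1 Notation and Definitions

Rescale so that $\sigma_{\min}(Z)=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. The symmetric $n\times n$ matrices form $\mathbb S^n$. The orthogonal projector onto $V$ is $P_V$, with $P_V^\perp=I-P_V$, and $P_Z$ projects onto the range of $Z$. Constants in $O(\cdot)$ depend only on $\delta,\nu,\lambda$.

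On $\mathbb S^n$, define
$$Q_0(M)=\|\mathcal A(M)\|^2,\qquad Q(M)=Q_0(M)+\lambda\|\mathcal G(M)\|^2 .$$
We use the same letter for a quadratic form and its bilinear form. The unit matrices of rank at most $2r$ have Gaussian width $O(\sqrt{nr})$. By Chevet's inequality and Gaussian concentration [13], w.h.p. $\|\mathcal G(M)\|=O(1)$ on this set. Splitting singular value decompositions into blocks gives
$$Q(M)=O(\|M\|^2)\quad\text{for all }M\text{ of rank }O(r).\tag{4}$$
We work on this event.

Given $c\in(0,1)$, call a pair of subspaces $(V,U)$ of $\mathbb R^n$ *admissible* if
$$\dim V\le r,\qquad\|P_V-P_Z\|^2\le cr,\qquad\dim U\le cr,\qquad P_UP_V=P_VP_U .$$
The coordinates to be eliminated form the space
$$\mathcal J=\mathcal J(V,U)=\{J\in\mathbb S^n:\ P_V^\perp JP_V^\perp=0,\ JP_U=0\}.$$
Its elements have rank at most $2r$, and its dimension lies between $d-2crn$ and $d$. Its projector is
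$$P_{\mathcal J}M=P_U^\perp(M-P_V^\perp MP_V^\perp)P_U^\perp .\tag{5}$$

The reduced quadratic form is
$$Q_{\mathcal J}(D)=\min_{J\in\mathcal J}Q(D+J).$$
The minimizer $J(D)$ is linear in $D$ and satisfies $Q(J(D))\le Q(D)$. By RIP and (4), $\|J(D)\|=O(\|D\|)$ when $D$ has rank $O(r)$. Finally, let
$$\mathcal D=\{D\in\mathbb S^n:\ \|D\|\le1,\ \|D\|_*\le\sqrt{cr},\ \operatorname{rank}D\le3r\}.$$

### 5.2 Two Lemmas

The first lemma, proved in Appendix A, says that elimination improves the RIP constant.

**Lemma 6.** *For every $\xi>0$ and all sufficiently small $c>0$, the following hold w.h.p.*

*(a) For every admissible pair there is $\hat\mu\in[\mu-\xi,\ \mu_{1+\delta}(\lambda)+\xi]$ such that*
$$\big|Q_{\mathcal J}(D)-(1+\hat\mu)\|D\|^2\big|\le\delta\|D\|^2+\xi\quad\text{for all }D\in\mathcal D\cap\mathcal J^\perp .$$

*(b) Suppose an admissible pair is fixed in advance, and $Q_0(J,\cdot)=(1-\delta)\langle J,\cdot\rangle$ for all $J\in\mathcal J$. Then*
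$$\big|Q_{\mathcal J}(D)-Q_0(D)-\mu\|D\|^2\big|\le\xi\quad\text{for all }D\in\mathcal D\cap\mathcal J^\perp .$$

The second lemma, proved in Appendix B, lifts two-dimensional counterexamples.

**Lemma 7.** *Let $q$ be a quadratic form on $\mathbb S^2$ with eigenvalues in $[1-\bar\delta,1+\bar\delta]$. Let $z,x\in\mathbb R^2$ satisfy $\|z\|=1$, $x\ne0$ and $E_0:=zz^T-xx^T\ne0$. Let $x_\perp$ be a unit vector orthogonal to $x$. Suppose that for some $g\in[0,1]$,*
$$q(E_0,M)=g\,x_\perp^TMx_\perp\quad\text{for all }M\in\mathbb S^2,$$
*and that the form $h(y)=q(xy^T+yx^T)-2g(x_\perp^Ty)^2$ is nonsingular. Then for every $Z$ there is a $\delta$-RIP operator for which w.h.p. $f$ has a spurious critical point with*
$$\|XX^T-M^*\|^2\le\Big(1+\frac{\mu}{1-\delta}\Big)\|E_0\|^2+o(1).$$
*If $h$ is positive definite, this point is a local minimum. The operator depends only on $Z$, $\delta$, $z$ and the form $(1+\mu)q-\mu\|\cdot\|^2$.*

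### 5.3 Reduction at a Critical Point

Fix a small $\xi$, take $c$ from Lemma 6, and let $s=\lfloor cr/8\rfloor$. Suppose that $X$ is critical and that $E=M^*-XX^T$ satisfies
$$0<\|E\|\le\xi\sqrt s.\tag{6}$$
Let $V=\operatorname{range}X$ and $P=P_V$. As in [1], split the error into tangent and normal parts:
$$E=T+N,\qquad N=P^\perp M^*P^\perp\succeq0 .$$
Define $S\in\mathbb S^n$ by $\langle S,\cdot\rangle=Q(E,\cdot)$. Criticality means that $SP=0$.

Since $P_Z\preceq M^*\preceq(M^*)^2$ and $P^\perp M^*=P^\perp E$,
$$\tfrac12\|P-P_Z\|^2\le\operatorname{tr}(P^\perp P_Z)\le\operatorname{tr}N\le\|P^\perp M^*\|^2\le\|E\|^2.\tag{7}$$
Let $\Pi$ project onto eigenvectors of $N$ for its $s$ largest positive eigenvalues, or for all of them if there are fewer. Put $N_s=\Pi N$. Then
$$\|N-N_s\|\le\operatorname{tr}(N)/\sqrt s\le\xi\|E\|.\tag{8}$$

**Choice of $U$.** Let $\sigma=\sigma_r(X)$, and let $v$ be a unit vector with $X^TXv=\sigma^2v$.

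If $\sigma>0$, put $x=Xv/\sigma$ and $L=P+\Pi/\sqrt2$. The matrix $LM^*L$ has rank at most $r$. Its kernel therefore contains a subspace $F\subseteq V\oplus\operatorname{range}\Pi$ with $\dim F=\operatorname{rank}\Pi$.

Let $U$ be spanned by:

- the range of $\Pi$;
- eigenvectors of $S$ for its $s$ nonzero eigenvalues of largest modulus, or for all of them if there are fewer;
- the vector $x$ and the subspace $PF$, if $\sigma>0$.

Each piece lies in $V$ or in $V^\perp$, and $\dim U\le3s+1\le cr/2$ for large $r$. Together with (6) and (7), this shows that $(V,U)$ is admissible.

By (4), $|\langle S,M\rangle|=O(\|E\|\|M\|)$ for $M$ of rank at most $s$. Taking $M$ to be the best rank-$s$ approximation of $S$ gives
$$\|P_U^\perp SP_U^\perp\|_{\rm op}=O(\|E\|/\sqrt s).\tag{9}$$

**The reduced error.** Put $\bar T=T-P_{\mathcal J}T$ and $\bar E=\bar T+N$. The matrices $\bar T$ and $N$ are orthogonal to each other and to $\mathcal J$. Also $\operatorname{rank}\bar T\le2\dim U\le cr$ and $\bar EP_U=EP_U$.

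Criticality gives $Q(E,J)=0$ for $J\in\mathcal J$. So $E$ minimizes $Q$ over $\bar E+\mathcal J$, and
$$Q_{\mathcal J}(\bar E,D)=\langle S,D\rangle\quad\text{for all }D .$$
In particular, $(1-\delta)\|E\|^2\le Q(E)\le Q(\bar E)$, so that
$$\|\bar E\|\le\|E\|=O(\|\bar E\|).\tag{10}$$

Take $\hat\mu$ from Lemma 6(a), and put $\hat\delta=\delta/(1+\hat\mu)\le\bar\delta+O(\xi)$. Consider $D=\alpha\bar T+\beta N$ with $\|\alpha\bar T\|\le2\|E\|$ and $|\beta|\le1$. By (6), (7) and the rank bound on $\bar T$, both matrices $(\bar E\pm D)/(5\|E\|)$ belong to $\mathcal D\cap\mathcal J^\perp$. Apply Lemma 6(a) to them and subtract. Since $\langle S,\bar T\rangle=0$, we obtain
$$\frac{\beta\langle S,N\rangle}{1+\hat\mu}\ \ge\ \langle\bar E,D\rangle-\frac{\hat\delta}2\big(\|\bar E\|^2+\|D\|^2\big)-O(\xi)\|E\|^2.\tag{11}$$

### 5.4 Proof of Theorem 3

**Part (a).** Let $X$ be a spurious critical point with $\|E\|\le R$. For large $r$ it satisfies (6). We first bound $\|\bar E\|$ from below, and then bound $\|E\|/\|\bar E\|$.

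Taking $D=\|\bar E\|\,\bar T/\|\bar T\|$ in (11) and using (10) gives
$$\|\bar T\|\le(\bar\delta+O(\xi))\|\bar E\|.$$
This also holds trivially if $\bar T=0$. Put $a=\|N_s\|$. For small $\xi$, (8) and (10) then show that $a>0$ and
$$\|\bar T\|^2\le\delta'^2(\|\bar T\|^2+a^2),\qquad\text{where }\delta'=\bar\delta+O(\xi)<1 .$$

On the other hand, $\bar T\Pi=PM^*\Pi$. Therefore
$$\|\bar T\|^2\ge2\|PM^*\Pi\|^2=2\big(\operatorname{tr}(\Pi(M^*)^2)-a^2\big)\ge2(\operatorname{tr}N_s-a^2)\ge2(a-a^2).$$
The last two displays imply $a\ge a_*:=2(1-\delta'^2)/(2-\delta'^2)$. Since $\max\{2a-a^2,a^2\}$ increases with $a$,
$$\|\bar E\|^2\ge\max\{2a-a^2,a^2\}\ge2a_*-a_*^2=\rho(\delta')^2.\tag{12}$$

Next apply Lemma 6(a) a second time, with $\mathcal A$ replaced by $\sqrt{1-\delta}$ times the identity and $\lambda$ replaced by $\sqrt\lambda$. We take $c$ small enough for both applications. Since $E\in\bar E+\mathcal J$,
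$$(1-\delta)\|E\|^2+\sqrt\lambda\,\|\mathcal G(E)\|^2\ge\big(1-\delta+\mu_{1-\delta}(\sqrt\lambda)-O(\xi)\big)\|\bar E\|^2 .$$
The first application, with $\mu_{1+\delta}(\lambda)\le2\nu/(1-\nu)$, gives
$$\lambda\|\mathcal G(E)\|^2\le Q(E)=Q_{\mathcal J}(\bar E)\le\Big(\frac2{1-\nu}+O(\xi)\Big)\|\bar E\|^2 .$$
Combining these with (12),
$$\|E\|^2\ge\Big(1+\frac{\mu_{1-\delta}(\sqrt\lambda)}{1-\delta}-\frac{2}{(1-\delta)(1-\nu)\sqrt\lambda}-O(\xi)\Big)\,\rho\big(\bar\delta+O(\xi)\big)^2 .$$
At $\xi=0$, the right side tends to $R_\nu(\delta)^2$ as $\lambda\to\infty$, by (3). So for any sufficiently large $\lambda$, we can choose $\xi>0$ to make it exceed $R^2$. This contradicts $\|E\|\le R$.

**Part (b).** We lift an operator that attains the pointwise threshold of [1]. Let $u,u_\perp$ be an orthonormal basis of $\mathbb R^2$, and set
$$a=\frac{2(1-\bar\delta^2)}{2-\bar\delta^2},\qquad x=\sqrt{1-a}\,u,\qquad z=x+\sqrt a\,u_\perp .$$
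Then $E_0=T_0+N_0$, where
$$T_0=\sqrt{a(1-a)}\,(uu_\perp^T+u_\perp u^T),\qquad N_0=a\,u_\perp u_\perp^T.$$
We have $\|E_0\|=\rho(\bar\delta)$ and $\|T_0\|=\bar\delta\|E_0\|$.

Let $\mathcal R$ be the reflection of $\operatorname{span}(T_0,N_0)$ that exchanges $E_0/\|E_0\|$ and $T_0/\|T_0\|$, extended by $\mathcal R(uu^T)=0$. Define
$$q(M)=\|M\|^2-\bar\delta\langle M,\mathcal RM\rangle.$$
Then $q(E_0,\cdot)=\langle N_0,\cdot\rangle$, so $g=a$. The form $h$ is diagonal in the basis $u,u_\perp$, with entries $4(1-a)$ and $-2a/(2-a)$.

Lemma 7 gives a spurious critical point with error at most $\rho(\bar\delta)\sqrt{1+\mu/(1-\delta)}+o(1)$. By (3), this is less than $R_\nu(\delta)$ for large $r$. ∎

### 5.5 Proof of Theorem 4

For $\delta>1/2$, the left side of (2), with $h=1-\delta$, is increasing and takes the value $\Theta$ at $2\delta-1$. Hence $\Theta<1$ is equivalent to $\bar\delta<1/2$, and $\Theta>1$ is equivalent to $\bar\delta>1/2$. For $\delta\le1/2$, both $\Theta<1$ and $\bar\delta<1/2$ always hold.

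**Part (a).** Let $X$ be a second-order critical point satisfying (6). We follow the outline behind the threshold $1/2$ in [7], carrying out each step after elimination. The second-order condition reads
$$2\langle S,\Delta\Delta^T\rangle\le Q(X\Delta^T+\Delta X^T)\quad\text{for all }\Delta\in\mathbb R^{n\times r}.\tag{13}$$

*Step 1: curvature.* We claim that every unit vector $w\perp V$ satisfies
$$w^TSw\le(1+\hat\mu+\delta+\xi)\sigma^2+O(\|E\|/\sqrt s).\tag{14}$$
If $\sigma=0$, take $\Delta=wv^T$ in (13).

Otherwise, let $D_w=xw^T+wx^T$, which is orthogonal to $\mathcal J$ because $x\in U$. Let $J=J(D_w)$. Since $P^\perp(D_w+J)P^\perp=0$, we can choose $\Delta$ with $X\Delta^T+\Delta X^T=\sigma(D_w+J)$. Then
$$P^\perp\Delta=wv^T+\Delta_J,\qquad\Delta_J=\sigma P^\perp JX(X^TX)^{-1}.$$
Here $\|\Delta_J\|\le\|J\|=O(1)$ and $\Delta_Jv=P^\perp Jx=0$. The columns of $\Delta_J$ are orthogonal to $U$. So $SP=0$ and (9) give
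$$\langle S,\Delta\Delta^T\rangle=w^TSw+O(\|E\|/\sqrt s).$$
The right side of (13) equals $\sigma^2Q_{\mathcal J}(D_w)$. By Lemma 6(a), this is at most $2\sigma^2(1+\hat\mu+\delta+\xi)$, which proves (14).

*Step 2: geometry.* We claim that
$$\sigma^2\operatorname{tr}N_s\le A:=\|\bar T\|^2+\tfrac14\|N\|^2.\tag{15}$$
We may assume $\sigma>0$. Let $p=\operatorname{rank}\Pi$ and $Y=L\bar EL-\sigma^2\Pi$. Since $LF\subseteq U$, the matrices $L\bar EL$ and $LEL=LM^*L-XX^T$ agree on $F$. Thus
$$\langle Y,P_F\rangle=-\langle XX^T+\sigma^2\Pi,P_F\rangle\le-p\sigma^2 .$$
By Cauchy–Schwarz,
$$p\sigma^4\le\|Y\|^2=\|L\bar TL\|^2+\|\tfrac12N_s-\sigma^2\Pi\|^2\le\|\bar T\|^2+\tfrac14\|N_s\|^2-\sigma^2\operatorname{tr}N_s+p\sigma^4 .$$
This proves (15).

*Step 3: conclusion.* Sum (14) over the eigenvectors of $N_s$, weighted by their eigenvalues. The error terms total $O(\xi)\|E\|^2$, by (6) and (7). By (4) and (8), $\langle S,N-N_s\rangle$ is also $O(\xi)\|E\|^2$. With (15), we obtain
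$$\frac{\langle S,N\rangle}{1+\hat\mu}\le(1+\hat\delta)A+O(\xi)\|E\|^2 .$$

Now take $D=2\bar T+\frac12N$ in (11). Then $\langle\bar E,D\rangle=2A$ and $\|\bar E\|^2+\|D\|^2=5A$. Hence
$$\tfrac12(1+\hat\delta)A\ge2A-\tfrac52\hat\delta A-O(\xi)\|E\|^2,$$
which rearranges to $(1-2\hat\delta)A\le O(\xi)\|E\|^2$.

By (10), $\|E\|^2=O(A)$. It follows that $1-2\bar\delta\le O(\xi)$, which is false for a small enough constant $\xi$. This proves (a), with $c_0=\xi\sqrt c/3$.

**Part (b).** We lift a version of the example in [6]. Let $z,w$ be an orthonormal basis of $\mathbb R^2$, and set
$$q(M)=(1+\bar\delta)\|M\|^2-\bar\delta\,(z^TMz-w^TMw)^2,\qquad x=\sqrt{\bar\delta}\,w .$$
The eigenvalues of $q$ are $1\pm\bar\delta$, and $q(E_0,M)=(1-\bar\delta^2)z^TMz$. The form $h$ is diagonal in the basis $w,z$, with entries $4\bar\delta$ and $2(1+\bar\delta)(2\bar\delta-1)$. Both are positive, so Lemma 7 gives a spurious local minimum.

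We have $\|E_0\|^2<2$. Also $\mu<2\delta-1$, so $1+\mu/(1-\delta)<\delta/(1-\delta)$. This gives the stated error bound. Finally,
$$(1+\mu)q(M)-\mu\|M\|^2=(1+\delta)\|M\|^2-\delta(z^TMz-w^TMw)^2,$$
so the operator does not depend on $\nu$ or $\lambda$. ∎

## 6 Numerical Values

The table evaluates the formulas of Section 4; it does not report simulations. The middle columns give the radius free of spurious critical points, in units of $\sigma_{\min}^2(Z)$.

| $\delta$ | $\nu\to0$ | $\nu=1/2$ | $\nu=3/4$ | Threshold $2-1/\delta$ |
|---|---|---|---|---|
| 0.60 | 0.98 | 1.41 | 2.00 | 1/3 |
| 0.90 | 0.73 | 1.22 | 1.90 | 8/9 |
| 0.99 | 0.28 | 0.54 | 1.03 | 98/99 |

At $\delta=0.6$, almost all of the gain in radius comes from the factor $1/\sqrt{1-\nu}$. At $\delta=0.99$, the improvement from $\delta$ to $\delta_\nu$ contributes a second factor of nearly the same size.

## 7 Conclusions

A good initial point can be priced in samples, with exact constants. Against a worst-case $\delta$-RIP operator at large rank, $\nu d$ Gaussian samples clear a radius $R_\nu(\delta)$ of spurious critical points. Once $\nu$ passes $2-1/\delta$, the radius free of spurious local minima grows by a factor of order at least $\sqrt r$. The RIP constant of the combined data detects neither effect.

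Our results are asymptotic in the rank and give no sharp constants for small $r$. They also leave open the boundary case $\Theta=1$. We do not know whether $(2-1/\delta+o(1))d$ samples remove spurious local minima from the entire space. Far from the ground truth there are too many tangent spaces for our union bound.

## Appendix A

Here we prove Lemma 6. Let $\zeta>0$ be a small constant and assume $c\le\zeta^4$. We obtain all the bounds with errors $O(\zeta)$. It then suffices to take $\zeta$ to be a small multiple of $\xi$.

**Step 1: RIP slightly beyond rank $2r$.** Let $M=D+J$, where $D\in\mathcal D$, $\operatorname{rank}J\le2r$ and $\|J\|=O(1)$.

Truncating $D$ to rank $\ell=\lceil\zeta^2r\rceil$ changes it by at most $\|D\|_*/\sqrt\ell\le\zeta$. The sum then has rank at most $2r+\ell$. Keeping only its $2r$ largest singular values changes it by $O(\sqrt{\ell/r})=O(\zeta)$. The total change has rank $O(r)$, so RIP gives
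$$\big|Q_0(M)-\|M\|^2\big|\le\delta\|M\|^2+O(\zeta).\tag{16}$$

**Step 2: one pair and one matrix.** Fix an admissible pair and $D\in\mathcal D$. Put $\bar D=D-P_{\mathcal J}D$, so that $Q_{\mathcal J}(D)=Q_{\mathcal J}(\bar D)$. Let $H$ be the operator on $\mathcal J$ that represents $Q_0$; its eigenvalues lie in $[1-\delta,1+\delta]$. Define
$$B=\mathcal G|_{\mathcal J},\qquad\Omega=(\lambda^{-1}I+BH^{-1}B^T)^{-1},\qquad\hat\mu=\frac{\operatorname{tr}\Omega}{k}.$$
Then $0\prec\Omega\preceq\lambda I$, and for every $b\in\mathbb R^k$,
$$\min_{Y\in\mathcal J}\ \langle Y,HY\rangle+\lambda\|b+BY\|^2=b^T\Omega b.\tag{17}$$

Let $J_0$ minimize $Q_0(\bar D+J)$ over $\mathcal J$, and let $q_0$ be the minimum. Then $J_0$ is deterministic, $\|J_0\|=O(1)$, and
$$Q_0(\bar D+J)=q_0+\langle J-J_0,H(J-J_0)\rangle.$$
With $\gamma=\mathcal G(\bar D)$, identity (17) yields
$$Q_{\mathcal J}(D)=q_0+(BJ_0)^T\Omega BJ_0+2\gamma^T\Omega BJ_0+\gamma^T\Omega\gamma.\tag{18}$$

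Taking $b=BJ_0$ and $Y=-J_0$ in (17) shows that
$$0\le(BJ_0)^T\Omega BJ_0\le\langle J_0,HJ_0\rangle=Q_0(\bar D)-q_0 .$$
So the first two terms of (18) sum to a number in $[q_0,Q_0(\bar D)]$. By (16) and $\|\bar D+J_0\|\ge\|\bar D\|$, this number differs from $\|\bar D\|^2$ by at most $\delta\|\bar D\|^2+O(\zeta)$.

Since $\bar D\perp\mathcal J$, the vector $\gamma\sim\mathcal N(0,\|\bar D\|^2I/k)$ is independent of $B$. Given $B$, the third term of (18) is a centered Gaussian of variance $O(1/k)$. The fourth is a weighted chi-square variable with mean $\hat\mu\|\bar D\|^2$ and weights at most $\lambda/k$. Gaussian and Bernstein tail bounds give
$$\big|Q_{\mathcal J}(D)-(1+\hat\mu)\|\bar D\|^2\big|\le\delta\|\bar D\|^2+O(\zeta),\tag{19}$$
except with probability $4e^{-c_1\zeta^2d}$, where $c_1=c_1(\delta,\nu,\lambda)>0$.

**Step 3: the value of $\hat\mu$.** The number $\hat\mu$ lies between $m_{1-\delta}$ and $m_{1+\delta}$, where
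$$m_h=\frac1k\operatorname{tr}\big(\lambda^{-1}I+BB^T/h\big)^{-1}.$$
In an orthonormal basis of $\mathcal J$, the entries of $B$ are independent $\mathcal N(0,1/k)$. If $B$ had $d$ columns, the Marchenko–Pastur theorem [14] would give $\mathbb E\,m_h\to\mu_h(\lambda)$, because (2) is the equation for the corresponding Stieltjes transform. Removing $O(cd)$ columns changes the resolvent by a matrix of rank $O(cd)$, and so changes $m_h$ by $O(c)$.

The map $B\mapsto m_h$ is $O(k^{-1/2})$-Lipschitz in Frobenius norm. By Gaussian concentration, for large $r$,
$$|m_h-\mu_h(\lambda)|=O(\zeta)\quad\text{for }h=1\pm\delta,\tag{20}$$
except with probability $e^{-c_1\zeta^2d}$.

**Step 4: uniformity.** A standard Gaussian element of $\mathbb S^n$ has expected spectral norm $O(\sqrt n)$. The Sudakov and dual Sudakov inequalities [13] therefore bound two covering numbers at scale $\zeta$ by $\exp(O(crn/\zeta^2))$:

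- that of the nuclear ball of radius $\sqrt{cr}$, in Frobenius norm;
- that of the Frobenius ball of radius $\sqrt{cr}$, in spectral norm.

The first ball contains $\mathcal D$. The second contains $P_V-P_Z$ and $P_U$ for every admissible pair. So there are $O(\zeta)$-nets of $\mathcal D$ and of the admissible pairs, each with $\exp(O(cd/\zeta^2))$ elements chosen from the sets themselves.

Take $c$ to be at most a sufficiently small multiple of $\zeta^4$. By a union bound, w.h.p. (19) and (20) hold at all net points.

Now let $(\mathcal J,D)$ be arbitrary, and let $(\mathcal J',D')$ be a nearby net point, with $\mathcal J'$ depending only on the pair $(V,U)$. By (5), the projectors onto $\mathcal J$ and $\mathcal J'$ differ by $O(\zeta)$ in operator norm. Using (4) and $\|J(D)\|=O(1)$,
$$Q_{\mathcal J'}(D')\le Q\big(D'+P_{\mathcal J'}J(D)\big)\le Q_{\mathcal J}(D)+O(\zeta).$$
The reverse inequality holds by symmetry. The norms of $D-P_{\mathcal J}D$ and $D'-P_{\mathcal J'}D'$ also differ by $O(\zeta)$. Hence (19) holds for $(\mathcal J,D)$ with the value $\hat\mu$ of $\mathcal J'$. This proves (a).

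In case (b), we have $H=(1-\delta)I$ and $J_0=0$. So (18) becomes
$$Q_{\mathcal J}(D)=Q_0(\bar D)+\gamma^T\Omega\gamma,$$
and $\hat\mu=m_{1-\delta}=\mu+O(\zeta)$. The same tail bound and the same net of $\mathcal D$ complete the proof. ∎

## Appendix B

Here we prove Lemma 7. We construct an approximate critical point with a well-conditioned Hessian, and then correct it. Constants may also depend on the fixed two-dimensional example. All estimates hold w.h.p.

**The operator.** Identify $\mathbb R^2$ with a plane $U\subseteq\mathbb R^n$, so that $z$ becomes an eigenvector of $M^*$ with eigenvalue $1$ and the direction orthogonal to $z$ lies in $\ker M^*$. Define $Q_0$ as the orthogonal sum of three forms:

- $(1+\mu)q-\mu\|\cdot\|^2$, on symmetric matrices supported on $U$;
- $(1-\delta)\|\cdot\|^2$, on symmetric matrices supported on $U^\perp$;
- $(1+\delta)\|\cdot\|^2$, on the orthogonal complement of these two spaces in $\mathbb R^{n\times n}$.

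Since $(1+\mu)\bar\delta=\delta$, all eigenvalues lie in $[1-\delta,1+\delta]$. Let $\mathcal A$ be the square root of the operator representing this form. It satisfies $\delta$-RIP.

Put $M_0=M^*-E_0$, $V=\operatorname{range}M_0$, $P=P_V$ and $\mathcal J=\mathcal J(V,U)$. For large $r$, Lemma 6(b) applies with any fixed $\xi$. By polarization,
$$Q_{\mathcal J}(D,D')=Q_0(D,D')+\mu\langle D,D'\rangle+o(1),\tag{21}$$
uniformly over $D,D'\perp\mathcal J$ of rank at most $r$ and bounded nuclear norm.

**The approximate critical point.** Let $J_*$ minimize $Q(E_0-J)$ over $\mathcal J$. By (21),
$$(1-\delta)\|J_*\|^2\le Q_{\mathcal J}(E_0)-Q_0(E_0)=\mu\|E_0\|^2+o(1).\tag{22}$$
For $D$ as in (21), we also have
$$Q(E_0-J_*,D)=Q_{\mathcal J}(E_0,D)=(1+\mu)g\,x_\perp^TDx_\perp+o(1).\tag{23}$$

The law of $J_*$ is invariant under the orthogonal group of $\mathcal J$. A standard Gaussian element of $\mathcal J$ has Frobenius norm of order $\sqrt d$ and, by (5), spectral norm $O(\sqrt n)$. Therefore $\|J_*\|_{\rm op}=O(r^{-1/2})$.

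Let $\mathcal T=\{Y\in\mathbb S^n:P^\perp YP^\perp=0\}$. For $Y\in\mathcal T$ with $\|Y\|_{\rm op}<\frac12\min\{1,\|x\|^2\}$, define
$$\Psi(Y)=P^\perp Y(M_0+PYP)^\dagger YP^\perp .$$
By the Schur complement formula, $Y\mapsto M_0+Y+\Psi(Y)$ is a chart for the positive semidefinite matrices of rank $r$. In this chart the loss is
$$\varphi(Y)=Q(E_0-Y-\Psi(Y)).$$
Critical points and local minima of $\varphi$ give critical points and local minima of $f$.

On a Frobenius ball of constant radius around $J_*$, the map $\Psi$ and its first three derivatives are bounded, and their values have rank $O(r)$. By (4), the third derivative of $\varphi$ is bounded on this ball.

Because $\|J_*\|_{\rm op}=o(1)$, the following hold in Frobenius norm, uniformly over unit $Y\in\mathcal T$:
$$\Psi(J_*)=o(1),\qquad\Psi'(J_*)[Y]=o(1),\qquad\Psi''(J_*)[Y,Y]=2P^\perp YM_0^\dagger YP^\perp+o(1).$$

Write $Y=W+J$ with $J=P_{\mathcal J}Y$. Then $W\perp\mathcal J$, $\operatorname{rank}W\le4$ and $x_\perp^TWx_\perp=0$. Since $Q(E_0-J_*,J)=0$, equation (23) gives
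$$\|\nabla\varphi(J_*)\|=o(1).$$

**The Hessian.** The matrix $P^\perp YM_0^\dagger YP^\perp$ is orthogonal to $\mathcal J$, has rank at most $r$, and has bounded nuclear norm. So (23) applies to it. We also have $Yx_\perp=Wx_\perp$ and $Q(Y)=Q(J-J(W))+Q_{\mathcal J}(W)$. Together with (21), these give
$$\tfrac12\nabla^2\varphi(J_*)[Y,Y]=Q(J-J(W))+\Gamma(W)+o(1),$$
where
$$\Gamma(W)=Q_0(W)+\mu\|W\|^2-2(1+\mu)g\,(Wx_\perp)^TM_0^\dagger(Wx_\perp).$$
The change of variables $(W,J)\mapsto(W,J-J(W))$ and its inverse are bounded. On $\mathcal J$ we have $Q\ge(1-\delta)\|\cdot\|^2$. It remains to examine $\Gamma$.

Split $W=W_1+W_2$, where $W_1=P_UWP_U=xy^T+yx^T$ for some $y\in U$. Since $M_0$ commutes with $P_U$, we have $\Gamma(W)=\Gamma(W_1)+\Gamma(W_2)$. Direct substitution gives
$$\Gamma(W_1)=(1+\mu)h(y).$$
For the other part, $W_2x_\perp$ lies in $U^\perp$, where $M_0^\dagger\preceq I$, and $\|W_2x_\perp\|^2\le\frac12\|W_2\|^2$. Thus
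$$\Gamma(W_2)\ge\big(1+\delta+\mu-(1+\mu)g\big)\|W_2\|^2\ge\delta\|W_2\|^2 .$$
Hence $\nabla^2\varphi(J_*)$ has a bounded inverse, and it is uniformly positive definite if $h$ is positive definite.

**Correction.** The gradient at $J_*$ is $o(1)$, the inverse Hessian is bounded, and the Hessian is Lipschitz on a ball of constant radius. So the map
$$Y\mapsto Y-[\nabla^2\varphi(J_*)]^{-1}\nabla\varphi(Y)$$
is a contraction of a ball of radius $o(1)$ around $J_*$. Its fixed point is a critical point of $\varphi$, and it is a local minimum when $h$ is positive definite.

The squared error at this point is $\|E_0\|^2+\|J_*\|^2+o(1)$. This is bounded away from zero, so the point is spurious. The claimed upper bound follows from (22). ∎
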